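# A closed-form strategy for unfair task systems on every metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartal, Blum, Burch, and Tomkins obtained their polylogarithmic algorithm for metrical task systems by taking a polynomial formula for the uniform metric and applying it recursively on a random tree. We show that neither the recursion nor the tree is needed. With the actual distances substituted and scaled by a constant, the formula has competitive ratio at most about $6\lg^2 n$ on every $n$-point metric space. This is the optimal order, and the resulting distribution is a function of the work function alone.

The analysis extends to the unfair problem, where the on-line player pays $r_i$ times the cost of a task served in state $i$, with $r_1\ge r_2\ge\cdots$. A ratio $R>r_1$ is achievable on every space if $\sum_i \ln(2i)/(i(R-r_i))$ is below an absolute constant. For large cost ratios this condition is also necessary, up to the constant and the first term of the series.

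## 1 Introduction

In the Metrical Task System (MTS) problem of Borodin, Linial, and Saks [BLS92], a player occupies one of $n\ge2$ *states* of a metric space with distances $d_{ij}$. *Tasks* arrive one at a time, each a vector $\delta$ of nonnegative real costs. After seeing a task, the player may move from its state $i$ to any state $j$, and it pays $d_{ij}+\delta_j$. A randomized on-line algorithm $A$ is *$R$-competitive* against an oblivious adversary if there is a constant $a$ such that every task sequence $\sigma$ satisfies

$$\mathbf E[c_A(\sigma)]\le R\cdot c_{OPT}(\sigma)+a,$$

where $c_{OPT}$ is the optimal off-line cost.

Bartal, Blum, Burch, and Tomkins [BBBT97] gave the first polylogarithmic ratio for all spaces. They used Bartal's approximation of a metric by random hierarchically well-separated trees, or HSTs [Bar96]. Fiat and Mendel [FM03] improved the algorithm on the tree, and Fakcharoenphol, Rao, and Talwar [FRT04] improved the approximation. Bubeck, Cohen, Lee, and Lee [BCLL21] reached $O(\log^2 n)$. Coester and Lee [CL22] achieved this while paying at most $c_{OPT}$, plus a constant, for service. Ebrahimnejad and Lee [EL22] matched their guarantee without sampling a tree, by running mirror descent on a hierarchy of nets. All of these algorithms begin by decomposing the space scale by scale.

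On the other side, Bubeck, Coester, and Rabani [BCR23] showed that the ratio is $\Omega(\log n)$ on every space and $\Omega(\log^2n)$ on some.

### 1.1 The odd-exponent formula

The recursion in [BBBT97] is built on the following *unfair* problem (see also [Sei99]). It was posed there for uniform spaces, and in [FM03] for arbitrary ones.

**Scenario 1** *The states have cost ratios $r_1\ge\cdots\ge r_n\ge0$, and there is a distance ratio $s>0$. For moving from $i$ to $j$ and serving $\delta$ there, the on-line player pays $s\,d_{ij}+r_j\delta_j$. The off-line player pays $d_{ij}+\delta_j$.*

The ordinary problem has $s=1$ and all $r_i=1$.

Let $w_j$ be the least off-line cost of serving the tasks so far and finishing in state $j$. The vector $w$ is the *work function*. For a uniform space with distance $d$, [BBBT97] chooses an odd integer $t$ and gives state $j$ the probability

$$\frac1n+\frac1n\sum_i\left(\frac{w_i-w_j}{d}\right)^t .$$

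This has competitive ratio at most $r_1+2sn^{1/t}t$.

Each term involves only two states, so the formula still makes sense with $d_{ij}$ in place of $d$. How good is it then? We consider

$$p_j=\frac1n+\sum_{i\ne j}\left(\frac{v_i-v_j}{d_{ij}}\right)^t , \tag{1}$$

where $v$ is the largest vector below $w$ that makes every $p_j$ nonnegative. Omitting the second factor $1/n$ amounts to shrinking all distances by $n^{1/t}$, which is at most $2$ when $t\ge\lg n$.

**Theorem 1** *On every $n$-point metric space with all cost ratios equal to $r$, the distribution (1) has competitive ratio at most*

$$r+s\left(2t^2(n^{2/t}-1)+2t\right).$$

*For odd $t\ge\lg n$ this is at most $r+s(6t^2+2t)$.*

The order $r+O(s\log^2n)$ already follows from [CL22]. The new features of Theorem 1 are the closed form, the small constant, and the fact that the algorithm is *$w$-based*: its distribution depends only on the current work function. We know of no published $w$-based algorithm with ratio $o(n)$ on all spaces. The algorithms of [BBBT97, FM03] use the work function of a tree in place of that of the given space.

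Unequal cost ratios have been studied on uniform spaces and stars [BBBT97, Sei99, FM03, BBM06, BCLL21]. For general spaces, the best bound we know of is $r_1+O(s\log^2n)$, obtained from [CL22] by rounding every ratio up to $r_1$. We replace this by a condition on a series.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $R>r_1$, and put $a_i=(R-r_i)/s$. If*

$$\sum_{i=1}^n\frac{\ln 2i}{i\,a_i}\le c,$$

*then Scenario 1 has an $R$-competitive algorithm on every $n$-point metric space.*

**Theorem 3** *There is an absolute constant $C$, and for each $n$ an $n$-point metric space with numbered states, with the following property. Fix $s>0$ and $0<a_1\le\cdots\le a_n$ such that*

$$\sum_{i=2}^n\frac{\ln 2i}{i\,a_i}> C .$$

*Then for all sufficiently large $R$, no algorithm is $R$-competitive for the cost ratios $r_i=R-sa_i$.*

For example, if $r_i=r_1-s\ln^3i$, Theorem 2 gives the ratio $r_1+O(s)$ for every $n$. For equal and large cost ratios, the worst-case ratio is $r+\Theta(s\log^2n)$. The natural generalization $\max_i\{r_i+O(s\ln^2 2i)\}$ is false, because $\sum 1/(i\ln 2i)$ diverges.

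Section 2 defines a weighted version of (1) and proves the inequality that takes the place of the tree. Section 3 analyzes the resulting strategy and proves Theorem 1. Section 4 treats unequal ratios, and Section 5 gives the lower bound. Section 6 applies the method to the ordinary problem to get a tradeoff whose coefficients do not depend on $n$.

## 2 Definitions, preliminaries, and intuition

As usual, we identify a randomized algorithm with the distribution of its state. Changing the distribution costs $s$ times the transportation distance. Serving $\delta$ from the distribution $p$ incurs the *local cost* $\sum_jr_jp_j\delta_j$.

Write $\Delta$ for the diameter of the space. Initially $w_j$ is the distance from the starting state to $j$. A task $\delta$ changes $w$ to the vector $w'$ with

$$w'_j=\min_i\,(w_i+\delta_i+d_{ij}).$$

Every $w_j$ is at most $c_{OPT}+\Delta$. Inequalities between vectors are coordinatewise.

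### 2.1 Flows and legal vectors

Fix positive *weights* $\pi_1,\dots,\pi_n$ summing to $1$. Also fix a *kernel* $\phi$, meaning an odd, strictly increasing function that is convex on $[0,\infty)$ and has a locally Lipschitz derivative.

For $v\in\mathbb R^n$, define the *slopes* $g_{ij}=(v_i-v_j)/d_{ij}$, with $g_{jj}=0$. Put

$$f_{ij}=\pi_i\pi_j\,\phi(g_{ij}),\qquad p_j(v)=\pi_j+\sum_if_{ij}.$$

Thus $p(v)$ arises from $\pi$ by sending a flow $f_{ij}$ from each state $i$ to each state $j$ with a lower value. Since $f_{ij}=-f_{ji}$, its coordinates sum to $1$. We call $v$ *legal* if $p(v)\ge0$. Equation 1 is the case $\pi_j=1/n$ and $\phi(y)=n^2y^t$.

**Lemma 1** *For each $w\in\mathbb R^n$ there is a largest legal vector $L(w)\le w$. It has the following properties.*

*(a) $L$ is monotone, and $\|L(w)-L(w')\|_\infty\le\|w-w'\|_\infty$.*

*(b) If $p_j(L(w))>0$, then $L(w)_j=w_j$.*

*(c) $\langle p(L(w))-p(L(w')),\,w-w'\rangle\le0$.*

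**Proof.** This is Perron's construction for obstacle problems. The function $p_j$ decreases in $v_j$ and increases in every other coordinate. So the coordinatewise maximum of two legal vectors is legal. Constant vectors are legal, and the legal set is closed. Hence the supremum of the legal vectors below $w$ is legal.

The map $L$ is monotone and commutes with adding a constant, which gives (a). If (b) failed, we could raise the $j$th coordinate slightly and remain legal and below $w$.

For (c), let $v=L(w)$ and $v'=L(w')$, with distributions $p,p'$ and slopes $g,g'$. Then

$$\langle p-p',v-v'\rangle=-\sum_{i<j}\pi_i\pi_jd_{ij}\bigl(\phi(g_{ij})-\phi(g'_{ij})\bigr)(g_{ij}-g'_{ij})\le0 .$$

By (b),

$$\langle p-p',(w-v)-(w'-v')\rangle=-\langle p,w'-v'\rangle-\langle p',w-v\rangle\le0 .$$

Adding the two inequalities gives (c). ∎

### 2.2 What replaces the tree

In a general space, probability might be relayed through a long chain of states. Large flows would then enter and leave a state holding little probability, and small tasks could cause much movement. The triangle inequality limits this. If $i$ is steeply above $a$, and $a$ is steeply above $j$, then $i$ is steeply above $j$.

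We need a slightly stronger statement. For $\theta>0$, let $[y]_\theta$ be the point of $[-\theta,\theta]$ nearest to $y$.

**Lemma 2** *If $g_{aj}\ge\theta$, then $[g_{ij}]_\theta\ge[g_{ia}]_\theta$ for every state $i$.*

**Proof.** Let $y=[g_{ia}]_\theta$. The claim is trivial if $y=-\theta$, and this covers $i=j$. Otherwise $g_{ia}\ge y$, so

$$v_i-v_j\ \ge\ y\,d_{ia}+\theta\, d_{aj}\ \ge\ y\,d_{ia}+|y|\,|d_{ij}-d_{ia}|\ \ge\ y\,d_{ij}.\qquad∎$$

Now clip all slopes at $\theta$, and define

$$p_j^\theta(v)=\pi_j+\pi_j\sum_i\pi_i\,\phi([g_{ij}]_\theta).$$

These vectors appear only in the analysis. Let $U_j(\theta)=\{i:g_{ij}\ge\theta\}$, and write $\pi(U)$ for the total weight of a set $U$. Finally put

$$\theta_0=\phi^{-1}(1),\qquad\theta_j=\phi^{-1}(\pi_j^{-2}),\qquad\bar\theta=\max_j\theta_j .$$

**Lemma 3** *Let $v$ be legal.*

*(a) For every $\theta>0$, the vector $p^\theta$ is a probability distribution, and*

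$$\pi_j\,\pi(U_j(\theta))\,\phi(\theta)\le p_j^\theta .$$

*(b) All slopes satisfy $g_{ij}<\theta_j$. Also $p_j^\theta\ge p_j$ whenever $\theta\ge\theta_j$.*

**Proof.** If $U_j(\theta)$ is empty, clipping can only increase the slopes $g_{ij}$. In that case

$$p_j^\theta\ge p_j\ge0. \tag{2}$$

Otherwise let $a$ be a member of $U_j(\theta)$ with the largest value $v_a$. A member of $U_a(\theta)$ would have a larger value and, by Lemma 2, would belong to $U_j(\theta)$. So $U_a(\theta)$ is empty, and (2) gives $p_a^\theta\ge0$. Therefore

$$\frac{p_j^\theta}{\pi_j}\ \ge\ \frac{p_j^\theta}{\pi_j}-\frac{p_a^\theta}{\pi_a}\ =\ \sum_i\pi_i\Bigl(\phi([g_{ij}]_\theta)-\phi([g_{ia}]_\theta)\Bigr).$$

By Lemma 2, every difference in the sum is nonnegative. For $i\in U_j(\theta)$ the difference is at least $\phi(\theta)$, since $g_{ia}\le0$. For $i=j$ it equals $\phi(\theta)$. Hence

$$p_j^\theta\ge\pi_j\bigl(\pi(U_j(\theta))+\pi_j\bigr)\phi(\theta). \tag{3}$$

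The coordinates of $p^\theta$ sum to $1$ by antisymmetry, so (a) follows.

When $U_j(\theta)$ is nonempty, (3) gives $\pi_j^2\phi(\theta)<1$, that is, $\theta<\theta_j$. Together with (2), this proves (b). ∎

Each clipped distribution is also a gradient. Define

$$E_\theta(v)=\sum_{i<j}\pi_i\pi_jd_{ij}\int_0^{|g_{ij}|}\phi([y]_\theta)\,dy,$$

and let $E$ be the same sum without clipping. Differentiation gives

$$p^\theta=\pi-\nabla E_\theta,\qquad p=\pi-\nabla E. \tag{4}$$

So a charge of $p_j^\theta$ per unit increase of $v_j$ adds up to the growth of $\hat v=\sum_j\pi_jv_j$, apart from a potential. Lemma 3 will let us pay for all movement with charges of this kind.

## 3 One strategy for all metric spaces

### 3.1 Strategy

**Strategy 1** *The parameters are weights and a kernel with $\bar\theta\le1$. When the work function is $w$ and a task $\delta$ arrives, put $v(\lambda)=L(w+\lambda\delta)$ for $0\le\lambda\le1$. Among the distributions $p(v(\lambda))$, move to the last one that minimizes the local cost of $\delta$.*

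Serving a task at the cheapest point of a simulated path is a standard device [BLS92, BBBT97]. The next lemma shows that it matters only when the cost ratios differ.

By a *legal path* we mean a Lipschitz path of legal vectors that is nondecreasing in every coordinate. Writing dots for derivatives, we define its *cost* as

$$\int\Bigl(\sum_jr_jp_j\dot v_j+s\sum_{i<j}d_{ij}|\dot f_{ij}|\Bigr)d\lambda .$$

**Lemma 4** *The paths $v(\lambda)$ of successive tasks join to form a legal path, and Strategy 1 pays at most its cost plus $s\Delta$. If the cost ratios are equal, or the task has only one nonzero entry, the strategy moves to $p(L(w'))$, where $w'$ is the new work function.*

**Proof.** By Lemma 3(b), a legal vector $v\le w+\delta$ satisfies $v_j\le v_i+d_{ij}\le w_i+\delta_i+d_{ij}$ for all $i$ and $j$. So $v\le w'$. Since $w'\le w+\delta$, we get $L(w+\delta)=L(w')$, and the paths join. Lemma 1(a) shows that the result is a legal path.

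By Lemma 1(b), $\dot v_j=\delta_j$ on the open set where $p_j>0$. Over one task, the first term of the path's cost is therefore the average over $\lambda$ of the local cost of $\delta$. The strategy pays only the minimum.

The second term is $s$ times the cost of one way of transporting probability along the path, namely by adjusting the flows. The strategy's distributions occur along the path in order, so its movement costs no more. Reaching the beginning of the path costs at most $s\Delta$.

In the two special cases, the local cost is a nonnegative multiple of $\langle p(v(\lambda)),\delta\rangle$. This is nonincreasing by Lemma 1(c), so the strategy chooses $\lambda=1$. ∎

### 3.2 Performance

For $\theta\ge\theta_0$, define the nondecreasing function

$$K(\theta)=2\phi'(\theta_0)+2\int_{\theta_0}^{\theta}\frac{\phi''(y)}{\phi(y)}\,dy .$$

Fix any $R$ with

$$R\ge\max_j\,\{r_j+sK(\theta_j)\}. \tag{5}$$

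We use two potentials,

$$\Phi_\ell=\bigl(R-sK(\bar\theta)\bigr)E+s\int_{\theta_0}^{\bar\theta}E_\theta\,dK(\theta),\qquad\Phi_m=\sum_{i<j}d_{ij}|f_{ij}| .$$

The functions $E$ and $\Phi_m$ are the counterparts of the two potentials in [BBBT97]. We subtract $\Phi_m$ where that paper adds it, so that each flow is charged to the state receiving it.

**Lemma 5** *The cost of a legal path, plus the increase of $\Phi_\ell-s\Phi_m$ along it, is at most $R$ times the increase of $\hat v$.*

**Proof.** We compare derivatives at almost every $\lambda$, beginning with movement.

Pairs with $g_{ij}=0$ can be ignored, because a Lipschitz function has derivative zero almost everywhere on its zero set. For a pair with $g_{ij}>0$, we have $f_{ij}>0$ and $d_{ij}\dot f_{ij}=\pi_i\pi_j\phi'(g_{ij})(\dot v_i-\dot v_j)$. Since $\dot v\ge0$,

$$d_{ij}|\dot f_{ij}|-d_{ij}\dot f_{ij}\le2\pi_i\pi_j\phi'(g_{ij})\,\dot v_j .$$

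Now fix $j$ and sum the coefficients of $\dot v_j$. Convexity and both parts of Lemma 3 give

$$\begin{aligned}
2\pi_j\sum_{i:\,g_{ij}>0}\pi_i\phi'(g_{ij})
&\le2\pi_j\phi'(\theta_0)+2\int_{\theta_0}^{\theta_j}\phi''(\theta)\,\pi_j\,\pi(U_j(\theta))\,d\theta\\
&\le K(\theta_0)\pi_j+\int_{\theta_0}^{\theta_j}p_j^\theta\,dK(\theta).
\end{aligned}\tag{6}$$

For the local cost, (5) and Lemma 3(b) give

$$r_jp_j\le\bigl(R-sK(\theta_j)\bigr)p_j\le\bigl(R-sK(\bar\theta)\bigr)p_j+s\int_{\theta_j}^{\bar\theta}p_j^\theta\,dK(\theta). \tag{7}$$

Add $s$ times (6) to (7), multiply by $\dot v_j$, and sum over $j$. It follows that the rate of cost, minus $s\dot\Phi_m$, is at most

$$\Bigl\langle\ \bigl(R-sK(\bar\theta)\bigr)p+sK(\theta_0)\pi+s\int_{\theta_0}^{\bar\theta}p^\theta\,dK(\theta),\ \ \dot v\ \Bigr\rangle .$$

By (4), the first argument equals $R\pi-\nabla\Phi_\ell$. Integrating proves the lemma. ∎

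### 3.3 Potential

**Lemma 6** *Every legal vector satisfies $0\le\Phi_\ell\le R\bar\theta\Delta$ and $0\le\Phi_m\le(1+\bar\theta/\theta_0)\Delta$.*

**Proof.** Both potentials are nonnegative, since (5) implies $R\ge sK(\bar\theta)$. By Lemma 3(b), the coordinates of $v$ differ by at most $\bar\theta\Delta$. As $\pi$ and $p$ are distributions,

$$\sum_{i<j}d_{ij}|g_{ij}|\,|f_{ij}|=\sum_{i<j}f_{ij}(v_i-v_j)=\langle\pi-p,v\rangle\le\bar\theta\Delta .$$

The left side is at least $E$, and $E\ge E_\theta$. This bounds $\Phi_\ell$.

In $\Phi_m$, the pairs with $|g_{ij}|>\theta_0$ contribute at most $\bar\theta\Delta/\theta_0$. The others have $|f_{ij}|\le\pi_i\pi_j$ and contribute at most $\Delta$. ∎

Lemmas 5 and 6 do not require $\bar\theta\le1$. We will use this freedom in Section 6.

**Corollary 7** *If $R$ satisfies (5), Strategy 1 pays at most $R\,(c_{OPT}+4\Delta)$.*

**Proof.** Initially $\hat v\ge0$, because the zero vector is legal. At the end $\hat v\le c_{OPT}+\Delta$. By Lemmas 4, 5, and 6, the strategy pays at most

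$$R(c_{OPT}+2\Delta)+s(2+1/\theta_0)\Delta .$$

Convexity gives $R\ge2s\phi'(\theta_0)\ge2s/\theta_0$. Since $\theta_0<1$, the last term is at most $2R\Delta$. ∎

### 3.4 Equal ratios

**Proof of Theorem 1.** Take $\pi_j=1/n$ and $\phi(y)=n^2y^t$. Then $\theta_0=n^{-2/t}$ and every $\theta_j=1$. By Lemma 4, Strategy 1 plays the distribution (1). Corollary 7 gives the ratio $r+sK(1)$, where

$$K(1)=2tn^{2/t}+2t(t-1)(n^{2/t}-1)=2t^2(n^{2/t}-1)+2t.\qquad∎$$

Formula (1) involves neither $r$ nor $s$. Letting $s\to0$, and separately taking $r=0$, shows that it is simultaneously $1$-competitive for service and $K(1)$-competitive for movement.

A different kernel lowers the constant. Take $\phi(y)=\sinh(\eta y)$ with $\sinh\eta=n^2$. Then $K(1)\le2\sqrt2\,\eta+2\eta^2$, and the ratio is $r+s\,(8\ln^2n+O(\ln n))$.

## 4 Unequal ratios

### 4.1 Strategy

Condition (5) charges state $j$ only for slopes up to $\theta_j$. So we give large weights to the states with large cost ratios. Take $\pi_i$ proportional to $i^{-2}$, and put $u_i=4\ln2i$. Since $\pi_i\ge1/(2i^2)$, we have $\pi_i^{-2}\le e^{u_i}$.

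We specify the kernel through its growth rate. Let $\eta$ be a positive smooth function on $[0,\infty)$ with $\eta+\eta'\ge0$, and put

$$y(u)=\frac1{\eta(0)}+\int_0^u\frac{dz}{\eta(z)} .$$

The *kernel with rate $\eta$* is linear on $[0,y(0)]$, satisfies $\phi(y(u))=e^u$ for $0\le u\le u_n$, and continues along its tangent beyond that. Its derivative at $y(u)$ is $\eta(u)e^u$, which is nondecreasing, so it is a kernel. Substituting in the definitions gives

$$\theta_j\le y(u_j),\qquad K(y(u))=2\eta(u)+2\int_0^u\eta(z)\,dz\quad(0\le u\le u_n). \tag{8}$$

**Strategy 2** *Given $R>r_1$, put $a_i=(R-r_i)/s$. Run Strategy 1 with the weights above and the kernel whose rate is given by*

$$\frac1{\eta(u)}=A\sum_{i=1}^n\frac{e^{-u/u_i}}{i\,a_i},$$

*where $A$ is an absolute constant chosen below.*

### 4.2 Performance

**Proof of Theorem 2.** The rate $\eta$ is increasing, so it defines a kernel. We verify (5), and then that $\bar\theta\le1$.

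There is an absolute $c_0>0$ such that $\sum_{\sqrt j\le i\le j}1/i\ge c_0\ln2j$ for all $j\ge1$. Indeed, the sum is positive and is asymptotic to $\frac12\ln j$. For $i$ in this range, $u_j\le2u_i$ and $a_i\le a_j$. Hence

$$\frac1{\eta(u_j)}\ge\frac{Ac_0\ln2j}{e^2a_j}.$$

Using (8) and $1+u_j\le6\ln2j$, we obtain

$$K(\theta_j)\le2(1+u_j)\,\eta(u_j)\le\frac{12e^2}{Ac_0}\,a_j .$$

Take $A=12e^2/c_0$. Then $r_j+sK(\theta_j)\le r_j+sa_j=R$, which is (5).

Next,

$$\bar\theta\le y(u_n)\le A\sum_i\frac{1+u_i}{i\,a_i}\le6A\sum_i\frac{\ln2i}{i\,a_i}.$$

With $c=1/(6A)$, the hypothesis makes this at most $1$. Corollary 7 now applies. ∎

## 5 A matching lower bound

We borrow the plan of [BCR23]. The space resembles a diamond graph, so that one unit of off-line movement allows a choice of branch at every scale. Random tasks favor one branch by a square-root deviation, and the off-line player takes that branch. Here we let $R\to\infty$, which makes the deviations Gaussian. This allows a separate intensity of tasks for each group of scales.

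Dividing all on-line costs by $s$, we may assume $s=1$. In the limit $R\to\infty$, the number $n$ and the gaps $a_i$ are held fixed.

### 5.1 The space

For $k\ge1$, let $\psi_k(x)$ be the distance from $x$ to the nearest multiple of $2^{1-k}$. For $x\in[0,1]$ and a sequence $b$ of signs $\pm1$, put

$$P(x,b)=\bigl(x,\ b_1\psi_1(x),\ b_2\psi_2(x),\ \dots\bigr).$$

We measure distance in the supremum norm, so all distances are at most $1$.

Let $m\in\{1,2,4,8,\dots\}$. For each odd multiple $x$ of $2^{-m}$, the points $P(x,b)$ form a *station of generation $m$*. There are $2^{m-1}$ such stations. Each has $2^m$ points, since $\psi_k(x)=0$ exactly when $k>m$. Let $N_m$ be the number of points in generations up to $m$. Then $N_1=2$ and $N_m\le4^m$.

The space consists of all generations with $N_m\le n$, numbered in order of generation. We add arbitrary further points $P(x,b)$ to bring the total to $n$. Every state of generation $m$ has cost ratio at least $R-a_{N_m}$. Sums over $m$ below run over the generations present.

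### 5.2 The tasks

A *round* visits the stations in increasing order of $x$. During a visit, every task has a very large finite cost outside the station. We take this cost large enough that serving inside the station is always cheaper, including the detour. So we may assume that the on-line player serves inside it.

Fix a station of generation $m$ at $x$. Call level $k$ *open* if $\psi_k(x)\ge2^{-k-1}$. A *$k$-cell* is a subset of the station obtained by fixing the signs at all open levels less than $k$. Put $\epsilon=1/(4R)$. For $1\le k\le m+1$, a *$k$-block* on a $k$-cell $Q$ is the following random sequence of tasks.

1. If $k=m+1$, it is one task, costing $\epsilon2^{-k}$ on $Q$ and $0$ on the rest of the station.
2. If $k\le m$ is not open, it is two independent $(k+1)$-blocks on $Q$.
3. If $k$ is open, it begins by tossing a fair coin $z=\pm1$. Then it plays four independent $(k+1)$-blocks on the part of $Q$ with $b_k=z$.

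By induction, a $k$-block has a fixed number of tasks, and its expected cost at each point of $Q$ is $\epsilon2^{-k}$.

Let $\tau_m=\bigl(m/(22a_{N_m})\bigr)^2$. The visit consists of $B_m=\lceil2^{4-m}\tau_mR^2\rceil$ independent $1$-blocks. Its expected cost at each point of the station is $T_m=B_m\epsilon/2$. We have

$$2^{m-1}T_m=\tau_mR+o(1),\qquad B_m\epsilon^2\to2^{-m}\tau_m. \tag{9}$$

Put $T=\sum_m2^{m-1}T_m$.

### 5.3 Performance

**Lemma 8** *In each round, every on-line algorithm has expected cost at least*

$$RT-R\sum_ma_{N_m}\tau_m-O(1).$$

**Proof.** Consider one visit, with tasks $\delta^1,\delta^2,\dots$. Let $V_h(q)$ be the expected total cost at $q$ of tasks $h,h+1,\dots$ of the visit, given the coins tossed before task $h$ is issued. We claim that all $q,q'$ in the station satisfy

$$R\,|V_h(q)-V_h(q')|\le d_{qq'}. \tag{10}$$

If the two points agree at all open levels, they receive identical costs. Otherwise, let $k$ be the first open level at which they differ. Then $d_{qq'}\ge2^{-k}$. The points share a $k$-cell, so the $k$-blocks that have not yet begun have the same expected cost at both.

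The rest of the current $k$-block consists of the current task and, for each $l>k$, at most three $l$-blocks that have not yet begun. Its expected cost at any point is at most $\sum_{l>k}4\epsilon2^{-l}=2^{-k}/R$. This proves (10).

Let $q_h$ be the state in which task $h$ is served, and put $\rho=R-a_{N_m}$. The definition of $V_h$ and (10) give

$$\mathbf E\bigl[\rho\,\delta^h_{q_h}+d_{q_hq_{h+1}}\bigr]\ge\rho\,\mathbf E\bigl[V_h(q_h)-V_{h+1}(q_{h+1})\bigr].$$

For the last task we take $V_{h+1}=0$ and $q_{h+1}=q_h$. Summing over $h$, the visit costs at least $\rho\,\mathbf E[V_1(q_1)]\ge\rho(T_m-\epsilon/2)$. Now sum over the stations and use (9). ∎

**Lemma 9** *From any starting state, a round can be served off-line at expected cost at most*

$$T+2-\frac1{11}\sum_mm\sqrt{\tau_m}+o(1).$$

**Proof.** The multiples of $2^{1-k}$ cut $[0,1]$ into $2^{k-1}$ pieces, which we call *$k$-intervals*. A *sweep* chooses one sign $b_k$ for each $k$-interval and follows the curve $x\mapsto P(x,b(x))$. A sign changes only where $\psi_k$ vanishes, so the curve is $1$-Lipschitz. Including the move to its first station, a sweep pays at most $2$ for movement.

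Consider a station $x$ of generation $m$, an open level $k$, and a $k$-cell $Q$. Let $Z(x,k,Q)$ be $\epsilon2^{-k}$ times the sum of the coins that begin the $k$-blocks on $Q$. Such a coin $z$ changes the conditional expected total cost at a point of $Q$ by $\epsilon2^{-k}zb_k$, and changes nothing elsewhere. So the total cost of the visit at $P(x,b)$ is

$$T_m+\sum_{k\text{ open}}b_k\,Z(x,k,Q_k),$$

where $Q_k$ is the $k$-cell containing that point.

Each coin has mean zero given the earlier coins, and those coins determine the variable $Z$ to which it contributes. Hence the variables $Z$ are centered and uncorrelated. One $1$-block contains, in expectation, $2^{k-1}$ $k$-blocks on a given cell. By (9) and the multivariate central limit theorem, the variables $Z$ converge jointly to independent centered normals with variances

$$2^{-m}\tau_m\cdot4^{-k}\cdot2^{k-1}=\tau_m2^{-m-k-1}.$$

Call $T$ minus the service cost of a sweep its *saving*. The best saving is a maximum of finitely many linear functions of the variables $Z$, which have bounded second moments. Its expectation therefore converges to the expectation under the normal limit. We bound the latter.

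Choose the signs in increasing order of $k$. Let $m$ be the generation with $m/2<k\le m$, and fix a $k$-interval $I$. The earlier choices determine a $k$-cell at each station in $I$, independently of the variables of level $k$. Sum the corresponding variables $Z$ over the stations in $I$ where $k$ is open. Give $b_k$ the sign opposite to this sum.

The interval $I$ contains $2^{m-k}$ stations of generation $m$. At least half lie in its closed middle half, where level $k$ is open. So, given the earlier choices, the sum is a centered normal with variance at least $\tau_m4^{-k-1}$. Its expected absolute value exceeds $\frac34\sqrt{\tau_m}\,2^{-k-1}$.

There are $2^{k-1}$ intervals at level $k$, and at least $m/2$ levels with $m/2<k\le m$. These levels save at least $\frac3{32}m\sqrt{\tau_m}\ge\frac1{11}m\sqrt{\tau_m}$ in expectation. ∎

**Proof of Theorem 3.** Suppose that $R$-competitive algorithms exist for arbitrarily large $R$. For each such $R$, repeating independent rounds makes the additive constant negligible. So the bound in Lemma 8 is at most $R$ times the bound in Lemma 9. Cancel $RT$, divide by $R$, and let $R\to\infty$. This gives

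$$2\ \ge\ \sum_m\Bigl(\frac{m\sqrt{\tau_m}}{11}-a_{N_m}\tau_m\Bigr)=\frac1{484}\sum_m\frac{m^2}{a_{N_m}} .$$

Every $i$ with $2\le i\le n$ lies in a range $N_m\le i<N_{2m}$ for some generation $m$ that is present. In that range $a_i\ge a_{N_m}$. Since $N_{2m}\le16^m$, the sum of $\ln(2i)/i$ over the range is at most an absolute constant times $m^2$. Hence $\sum_{i\ge2}\ln(2i)/(ia_i)$ is at most an absolute constant $C$. ∎

## 6 Side notes

Return to the ordinary problem, and consider an off-line schedule that spends $\alpha$ on service and $\beta$ on movement. For uniform spaces, [BBBT97] derives an on-line cost of $(1+\epsilon)\alpha+O(\epsilon^{-1}\log n)\beta$, plus a constant. Applied to [CL22], the same argument covers all spaces, with $\log^2n$ in place of $\log n$.

Our weights give a bound in which only the additive constant depends on $n$. Each move is priced by the rank of the state it leaves, in the spirit of prioritized embeddings [EFN18].

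**Corollary 10** *Number the states of a finite metric space arbitrarily, and let $0<\epsilon\le1$. There is an algorithm whose expected cost, compared with every schedule of service cost $\alpha$, is at most*

$$(1+\epsilon)\,\alpha+O(1/\epsilon)\sum_{\text{moves }i\to j}(\ln2i\cdot\ln\ln8i)^2\,d_{ij}$$

*plus a constant independent of the tasks.*

**Proof.** Use the weights of Section 4 and the rate $\eta(u)=\epsilon/\bigl(3(u+3)\ln^2(u+3)\bigr)$. This rate is decreasing and satisfies $\eta+\eta'\ge0$. By (8),

$$K(\bar\theta)\le\epsilon,\qquad\theta_i\le\frac{1+u_i}{\eta(u_i)}=O(1/\epsilon)\,(\ln2i\cdot\ln\ln8i)^2 .$$

Start from $v=0$. Process each task $\delta$ as in Strategy 1, but along the path $L(v+\lambda\delta)$, and then replace $v$ by $L(v+\delta)$. These paths form a legal path, and the cost comparison in Lemma 4 is unchanged. Lemmas 5 and 6 bound the on-line cost by $(1+\epsilon)\hat v$ plus a constant.

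Now follow the value of $v$ at the schedule's current state. Serving a task at $i$ raises it by at most $\delta_i$. By Lemma 3(b), moving from $i$ to $j$ raises it by at most $\theta_id_{ij}$. At the end it differs from $\hat v$ by at most $\bar\theta\Delta$. ∎

Lemma 3 has a combinatorial relative. For fixed $\theta$, the relation $g_{ij}\ge\theta$ is a strict partial order. Linial and Shoshani [LS25] show that every finite partial order has a directed cut containing at least half of its relations. This suggests that steep flows cannot mostly cancel. Our analysis needs a bound at each individual state, in the presence of flows of all other slopes, and that is what Lemma 3 supplies.

## 7 Conclusions

The odd-exponent formula, which is a nonlinear Laplacian on the complete graph, attains the optimal worst-case order for metrical task systems without any decomposition of the space. Its weighted version gives a condition for unequal cost ratios that is tight up to a constant factor when those ratios are large. The exception is the first term of the series, which affects $R$ by only $O(s)$.

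Two questions remain. Theorem 3 does not say how large $R$ must be. Does it hold whenever all cost ratios are at least $s$? And for the ordinary problem, how far can the constant in $8\ln^2n$ be lowered?

## References

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

[BBBT97] Y. Bartal, A. Blum, C. Burch, and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. In *STOC*, pages 711–719, 1997.

[BBM06] Y. Bartal, B. Bollobás, and M. Mendel. Ramsey-type theorems for metric spaces with applications to online problems. *Journal of Computer and System Sciences*, 72:890–921, 2006.

[BCLL21] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM Journal on Computing*, 2021. arXiv:1807.04404.

[BCR23] S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *STOC*, 2023. arXiv:2211.05753.

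[BLS92] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 39(4):745–763, 1992.

[CL22] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. *Theory of Computing*, 18(23):1–24, 2022.

[EFN18] M. Elkin, A. Filtser, and O. Neiman. Prioritized metric structures and embedding. *SIAM Journal on Computing*, 47(3), 2018.

[EL22] F. Ebrahimnejad and J. R. Lee. Multiscale entropic regularization for MTS on general metric spaces. In *ITCS*, 2022. arXiv:2111.10908.

[FM03] A. Fiat and M. Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM Journal on Computing*, 32(6):1403–1422, 2003.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[LS25] N. Linial and O. Shoshani. Every poset has a large cut. arXiv:2507.12077, 2025.

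[Sei99] S. Seiden. Unfair problems and randomized algorithms for metrical task systems. *Information and Computation*, 148(2):219–240, 1999.
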